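\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lsub}{\ell_{\mathrm{sub}}}
\newcommand{\gs}{\gamma(\ell_{\mathrm{sub}})}

\title[Sharp bounds for exact inverse optimization of ILPs]{Sharp Dependence on Sample Size and Feature Ranges in Exact Inverse Optimization of Integer Linear Programs}
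\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Data-driven inverse optimization seeks weights under which $N$ observed solutions are optimal. For integer linear programs (ILPs), projected subgradient descent finds such weights in $O(1/\gs^2)$ iterations, where $\gs$ is a margin of the suboptimality loss. For $d$ features with ranges $m_1,\dots,m_d$, Kitaoka proved $1/\gs=O(N^d d\|m\|_2^{d-1})$ and asked for a sharper bound and a better dependence on $N$. His later work gives $O(N d\,2^d\|m\|_2^{d-1})$. We determine the worst case. Uniformly over all $N\ge2$ and all positive integer ranges, the largest value of $1/\gs$ is
\[
 N\,\Bigl((c(N/d)+o(1))\sqrt d\Bigr)^d\ \frac{m_1\cdots m_d}{\min_j m_j}\qquad(d\to\infty),
\]
where $c$ is an explicit function that increases from $c(0)=1/2$ to $c(1)=1$, has breakpoints at $1,1/3,1/5,\dots$, and is constant beyond $1$. The resulting iteration bounds are attained by projected subgradient descent, up to factors subexponential in $d$ and polynomial in the ranges. Under totally unimodular constraints the worst case is $N\cdot(\Theta(\min(N,d)))^{d/2}$, and it is at most $d^2$ for one sample.
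\end{abstract}

\maketitle

\section{Introduction}

In inverse optimization one observes optimal decisions and infers an objective function that accounts for them \citep{ahuja,chan}. We consider objectives $\theta^\top f(x,s)$, where $f$ is a known vector of $d$ integer features of a decision $x$ in a state $s$, and the weight $\theta$ is unknown. The data-driven inverse optimization problem (DDIOP) is to find one weight under which all $N$ observed decisions are optimal.

Such weights are the zeros of the convex suboptimality loss $\lsub$ of \citet{mohajerin}. \citet{kit24} showed that projected subgradient descent (PSGD) reaches a zero after $O(1/\gs^2)$ iterations, for a geometric constant $\gs>0$. \citet{kit26a} made this explicit for ILPs. If feature $j$ has range $m_j$ and the weights lie in the probability simplex, his main estimate is
\begin{equation}\label{eq:old}
 \gs\ge\frac{1}{N^d\max(d-1,\sqrt2)\,\|m\|_2^{d-1}} .
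\end{equation}
He also gave instances with ranges at most $M$ and $\gs=\Theta((M-1)^{-(d-1)})$, for $M\ge3$, and posed the problem of sharpening \eqref{eq:old} and its factor $N^d$. The uniform margin bound of \citet{kit26b} replaces $N^d$ by $O(N2^d)$. A gap of more than $d^{d/2}$ between the bounds and these examples remains, and it is larger when the ranges are unequal.

We close this gap to a factor $e^{o(d)}$, for every $N\ge2$ and every range vector at once. The sample size turns out to enter twice. It contributes the factor $N$ that comes from averaging the loss. It also determines the base of the exponential, through the number $N/d$ of samples per feature.

\subsection*{Contributions}
Put $H=(c(N/d)\sqrt d)^d\sum_j\prod_{l\ne j}m_l$, with $c$ as in \eqref{eq:c}.
\begin{itemize}
\item Every ILP instance has $\gs\ge1/(NH)$, on the simplex and on the unit ball (Theorem~\ref{thm:lower}).
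\item For every $N\ge2$ and every range vector, some instance has $\gs\le e^{o(d)}/(NH)$ (Theorem~\ref{thm:tight}). Thus $c$ cannot be lowered at any point. This construction is the main technical part of the paper.
\item Up to polynomial factors, PSGD needs at most $H^2$ iterations with normalized steps and at most $N^2H^2$ with unnormalized steps (Theorem~\ref{thm:psgd}). The first quantity is bounded independently of $N$. We prove matching lower bounds for the iterates themselves (Theorem~\ref{thm:slow}); these do not follow from smallness of $\gs$ alone.
\item For totally unimodular constraints we determine the worst case up to a factor $2^{O(d)}$ (Theorem~\ref{thm:tu}). In this class it does grow like $N^{d/2}$, until $N$ reaches $d$.
\end{itemize}

After discussing earlier work in \S\ref{sec:related}, we fix the setting in \S\ref{sec:setup}, state the results in \S\ref{sec:main}, and tabulate them in \S\ref{sec:tables}. The bounds on $\gs$ are proved in \S\ref{sec:gamma} and the iteration bounds in \S\ref{sec:iter}.

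\section{Related Work}\label{sec:related}

\paragraph{Guarantees for the suboptimality loss.}
\citet{barmann} analyzed first-order methods for this loss through regret. Regret bounds independent of the horizon are now known for M-convex action sets \citep{oki} and for arbitrary ones \citep{cai,gupta}. They control cumulative loss, which is a different quantity from the time to exact consistency. The work closest to ours is \citet{kit26a,kit26b}. The second paper bounds a margin that is uniform over states by $\Omega(1/(d\,2^d\|m\|_2^{d-1}))$ on the simplex. Dividing by $N$ gives a bound on $\gs$, so the linear dependence on $N$ for fixed $d$ and $m$ is already a consequence of that work.

\paragraph{Ill-conditioned integer matrices.}
Bounding weights by Cramer's rule is classical in threshold logic \citep{muroga}. \citet{hastad} built threshold functions that need weights of size about $d^{d/2}2^{-d}$ when $d$ is a power of two, and \citet{alonvu} turned his method into $0/1$ matrices with very large inverses. Related questions concern matrix games \citep{hansen} and distances between lattice polytopes \citep{deza}. The constructions of H\aa stad and of Alon and V\~u correspond to the endpoint $c(0)=1/2$ of our formula with binary features. From them we take the idea of a matrix that is triangular in the Fourier basis of the cube. Functions on a subcube with a prescribed top Fourier coefficient also underlie coin-weighing constructions \citep{lindstrom}. What we add is a way to start from an arbitrary matrix of large determinant and keep its normalized determinant and its division of rows into samples, while allowing arbitrary ranges and producing nonnegative multipliers.

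\paragraph{Large determinants.}
The estimate for a single sample in Lemma~\ref{lem:det} is the known bound on the volume of a simplex in a cube \citep{hkl,nwz}; we include its short proof. The anticommuting pattern in Proposition~\ref{prop:template} is a standard device for orthogonal designs \citep{geramita}. Our estimate for stacked totally unimodular matrices follows an argument of \citet{matousek}.

\paragraph{Positioning of this paper.}
Our subject is the constant $\gs$ and the method PSGD. The ellipsoid method solves inverse problems of this kind with polynomially many oracle calls \citep{ahuja,eppstein}, and our lower bounds are not hardness results for the DDIOP itself.

\section{Problem Setup and Algorithms}\label{sec:setup}

For each observed state $s^{(n)}$ with feasible region $X(s^{(n)})$, let $F^{(n)}=f(X(s^{(n)}),s^{(n)})$ be the set of attainable feature vectors. Let $a^{(n)}\in F^{(n)}$ be the observed one, and let $Y^{(n)}$ be the vertex set of $\Conv F^{(n)}$. The weight set $\Theta$ is the probability simplex $\Delta^{d-1}$ or the Euclidean unit ball, and $d\ge2$.

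\begin{assumption}\label{assu}
The sets $F^{(1)},\dots,F^{(N)}\subset\Z^d$ are finite and not all singletons. A vector $m\in\Z_{\ge1}^d$ satisfies $|y_j-y'_j|\le m_j$ for all $j$, all $n$ and all $y,y'\in F^{(n)}$. There is $\theta^*\in\Theta$ such that each $a^{(n)}$ is the only maximizer of $\theta^{*\top}y$ over $F^{(n)}$.
\end{assumption}

This is the ILP setting of \citet{kit26a}, after deleting features of range zero. The loss and the constant are
\begin{align}
 \lsub(\theta)&=\frac1N\sum_{n=1}^N\max_{y\in F^{(n)}}\theta^\top(y-a^{(n)}),\notag\\
 \gs&=\max_{\theta\in\Theta}\ \min_{(y^n)_n\in\prod_nY^{(n)}\setminus\{(a^{(n)})_n\}}\ \frac1N\sum_{n=1}^N\theta^\top(a^{(n)}-y^n).\label{eq:gamma}
\end{align}

PSGD starts from $\theta^1\in\Theta$. At step $t$ it obtains maximizers $y^{t,n}$ of $\theta^{t\top}y$ over $F^{(n)}$, with ties broken arbitrarily, and sets
\[
 g_t=\frac1N\sum_n(y^{t,n}-a^{(n)}),\qquad \theta^{t+1}=\Proj_\Theta(\theta^t-\alpha_tg_t).
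\]
For $\beta>0$, the square root step size (SRSS) is $\alpha_t=\beta t^{-1/2}$. The square root step length (SRSL) is $\alpha_t=\beta t^{-1/2}/\|g_t\|_2$, with $\alpha_t=0$ if $g_t=0$. We call step $t$ \emph{exact} if $y^{t,n}=a^{(n)}$ for all $n$. At an exact step both $\lsub(\theta^t)$ and the prediction loss $\frac1N\sum_n\|y^{t,n}-a^{(n)}\|_2^2$ vanish.

\section{Main Results}\label{sec:main}

\subsection{The worst case for general ILPs}
Let
\[
 \varphi(x)=\log\frac{(x+1)^{x+1}}{(4x)^x}\quad(x>0),\qquad\varphi(0)=0,
\]
and let $\hat\varphi$ be the piecewise linear interpolant of $\varphi$ at $0,1,3,5,7,\dots$. Define
\begin{equation}\label{eq:c}
 c(\rho)=\exp\Bigl(\frac\rho2\,\hat\varphi(1/\rho)\Bigr)\quad(\rho>0),\qquad c(0)=\frac12 .
\end{equation}
Since $\varphi''(x)=-1/(x(x+1))$, the function $\hat\varphi$ is concave. Also $\varphi(1)=0$ and $\varphi(x)/x\to-\log4$. Hence $c$ is continuous and nondecreasing, and $c=1$ on $[1,\infty)$. For odd $k$, the function $\log c$ is affine on $[1/(k+2),1/k]$. For example, $c(1/2)\approx0.788$, $c(1/3)\approx0.727$ and $c(1/5)\approx0.655$. Put
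\[
 E(m)=\sum_{j=1}^d\prod_{l\ne j}m_l,\qquad H=H(N,m)=\bigl(c(N/d)\sqrt d\bigr)^dE(m).
\]
Note that $E(m)$ is within a factor $d$ of $m_1\cdots m_d/\min_jm_j$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{assu} there is $\theta^\dagger\in\Theta$ with $\theta^{\dagger\top}(a^{(n)}-y)\ge1/H$ for all $n$ and all $y\in F^{(n)}\setminus\{a^{(n)}\}$. Consequently
\[
 \gs\ge\frac1{N\,H(N,m)} .
\]
\end{theorem}

\begin{theorem}\label{thm:tight}
For every $\varepsilon>0$ there is $d_0$ with the following property. For all $d\ge d_0$, $N\ge2$ and $m\in\Z_{\ge1}^d$, and for both choices of $\Theta$, some instance satisfying Assumption~\ref{assu} has
\[
 \gs\le\frac{e^{\varepsilon d}}{N\,H(N,m)} .
\]
\end{theorem}

\begin{remark}
Maclaurin's inequality gives $E(m)\le d(\|m\|_2/\sqrt d)^{d-1}$, so $H\le d^{3/2}c(N/d)^d\|m\|_2^{d-1}$. Up to a factor $O(\sqrt d)$, Theorem~\ref{thm:lower} therefore gains at least $N^{d-1}/c(N/d)^d$ over \eqref{eq:old} and at least $(2/c(N/d))^d$ over \citet{kit26b}. For $m=(M,1,\dots,1)$ it lowers the dependence on $M$ from $M^{d-1}$ to $M$.
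\end{remark}

\begin{remark}
Theorem~\ref{thm:tight} fails for $N=1$. Suppose $F^{(1)}\subset\{0,1\}^d$ and $\Theta=\Delta^{d-1}$. No other point of $F^{(1)}$ dominates $a^{(1)}$, so the uniform weight on the support of $a^{(1)}$ shows $\gs\ge1/d$.
\end{remark}

\subsection{Iteration complexity of PSGD}

\begin{theorem}\label{thm:psgd}
Under Assumption~\ref{assu}, for every $\theta^1\in\Theta$, one of the first $T$ steps of PSGD is exact as soon as
\begin{align*}
 T&>\bigl(\beta^{-1}(\diam(\Theta)^2+\beta^2)\,\|m\|_2\,H\bigr)^2&&\text{(SRSL)},\\
 T&>\bigl(\beta^{-1}(\diam(\Theta)^2+\beta^2\|m\|_2^2)\,NH\bigr)^2&&\text{(SRSS)}.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:slow}
Let $\varepsilon>0$ and let $d$ be large in terms of $\varepsilon$. Let $N\ge2$, $m\in\Z^d_{\ge1}$ and $\beta>0$, and put $H=H(N,m)$ and $p=5(d+1)^3\|m\|_1(1+\log H)$. There are an instance with $N$ samples, weight set $\Delta^{d+1}$ and range vector $m^+=(m,\|m\|_1,\lceil\beta p\rceil)$, and an initial point, for which the following hold.
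\begin{enumerate}
\item With SRSL, $\lsub(\theta^t)>0$ for all $t\le(e^{-\varepsilon d}H)^2$.
\item With SRSS and $N\ge\beta dp$, $\lsub(\theta^t)>0$ for all $t\le(e^{-\varepsilon d}NH/(\beta dp))^2$.
\end{enumerate}
\end{theorem}

For fixed $\beta$, both $p$ and $H(N,m^+)/H(N,m)$ are bounded by polynomials in $\|m\|_1$. This follows from $d\le\|m\|_1$, from $c(N/(d+2))\le c(N/d)\le1$, and from $E((m,M))\le(M+\min_jm_j)E(m)$. So on these instances Theorem~\ref{thm:psgd} is tight up to a factor $e^{2\varepsilon d}\,\mathrm{poly}(\|m\|_1)$.

\subsection{Totally unimodular constraints}
Call an instance \emph{totally unimodular} if $F^{(n)}=\{x\in\Z^d\mid Ax\le b^{(n)}\}$ for a totally unimodular matrix $A$ and integer vectors $b^{(n)}$.

\begin{theorem}\label{thm:tu}
Every totally unimodular instance satisfying Assumption~\ref{assu} has
\[
 \gs\ge\frac{1}{N d^2\min(eN,d)^{(d-1)/2}},
\]
and $\gs\ge1/d^2$ if $N=1$. Conversely, there is an absolute constant $c_0>0$ such that, for all $N,d\ge2$, some such instance has $\gs\le N^{-1}(c_0\min(N,d))^{-d/2}$.
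\end{theorem}

\section{Comparison tables}\label{sec:tables}

Table~\ref{tab:gamma} compares the estimates of $1/\gs$, and Table~\ref{tab:iter} compares the iteration counts. In both, $c$ stands for $c(N/d)$.

\begin{table}[ht]
\caption{Upper bounds on $1/\gs$ on the simplex, without factors polynomial in $d$.}\label{tab:gamma}
\centering\small
\begin{tabular}{llll}
\toprule
Setting&Reference&Bound&Attained within\\
\midrule
General ILP&\citet{kit26a}&$N^d\|m\|_2^{d-1}$&\\
&\citet{kit26b}&$N2^d\|m\|_2^{d-1}$&\\
&Theorems~\ref{thm:lower}, \ref{thm:tight}&$N(c\sqrt d)^dE(m)$&$e^{o(d)}$ for $N\ge2$\\
\midrule
Totally unimodular&\citet{kit26a}&$N(4d)^{d/2}$&\\
&Theorem~\ref{thm:tu}&$N\min(eN,d)^{d/2}$&$2^{O(d)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\caption{Iterations of PSGD for general ILPs and fixed $\beta$, without factors polynomial in $\|m\|_1$.}\label{tab:iter}
\centering\small
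\begin{tabular}{llll}
\toprule
Rule&\citet{kit26a}&Theorem~\ref{thm:psgd}&Lower bound (Theorem~\ref{thm:slow})\\
\midrule
SRSL&$N^{2d}\|m\|_2^{2d}$&$H^2$&$e^{-o(d)}H^2$\\
SRSS&$N^{2d}\|m\|_2^{2d}$&$N^2H^2$&$e^{-o(d)}N^2H^2$ for $N\ge\beta dp$\\
\bottomrule
\end{tabular}
\end{table}

\section{Bounds on the constant \texorpdfstring{$\gs$}{gamma} for ILPs}\label{sec:gamma}

Let $\pi$ be a partition of the coordinates of a vector $v$ into \emph{groups}. Define the norm
\[
 \|v\|_\pi=\max_{I\in\pi}\Bigl(\max\bigl(0,\max_{i\in I}v_i\bigr)-\min\bigl(0,\min_{i\in I}v_i\bigr)\Bigr).
\]
It satisfies $\|v\|_\infty\le\|v\|_\pi\le2\|v\|_\infty$. If a matrix has rows of the form $a^{(n)}-y$ with $y\in F^{(n)}$, grouped by $n$, then its $j$-th column has norm at most $m_j$.

\subsection{A determinant bound for grouped rows}

\begin{lemma}\label{lem:det}
Let $B$ be a real square matrix of order at most $d$ with columns $B_j$, and let $\pi$ divide its rows into at most $N$ groups. Then $|\det B|\le(c(N/d)\sqrt d)^d\prod_j\|B_j\|_\pi$.
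\end{lemma}

\begin{proof}
By scaling, assume $\|B_j\|_\pi\le1$ for all $j$. By adjoining an identity block, whose rows join any group, assume that the order is $d$.

Let $C$ be the $k\times d$ submatrix formed by one group, where $k\ge1$. The matrix $S=I_k-\one\one^\top/(k+1)$ is positive definite and has determinant $1/(k+1)$. For a column $v$ of $C$, put $v_0=0$. The numbers $v_0,\dots,v_k$ lie in an interval of length one, so by convexity
\[
 v^\top Sv=\frac1{k+1}\sum_{0\le i<i'\le k}(v_i-v_{i'})^2\le\frac{\lfloor(k+1)^2/4\rfloor}{k+1}.
\]
The AM--GM inequality for the eigenvalues of $S^{1/2}CC^\top S^{1/2}$ gives
\[
 \det(CC^\top)\le d^kD_k,\qquad D_k:=(k+1)\Bigl(\frac{\lfloor(k+1)^2/4\rfloor}{k(k+1)}\Bigr)^k .
\]
We claim that $\log D_k\le\hat\varphi(k)$. For odd $k$ this is an equality. For $k=2$ it reads $1/3\le\sqrt{4/27}$. For even $k\ge4$,
\[
 \log D_k=\varphi(k)+k\log\Bigl(1-\frac1{(k+1)^2}\Bigr)\le\varphi(k)-\frac k{(k+1)^2}\le\varphi(k)-\frac1{2k(k-1)} .
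\]
The right side is at most $\hat\varphi(k)$, because $|\varphi''|\le1/(k(k-1))$ on $[k-1,k+1]$.

Let $k_1,\dots,k_N\ge0$ be the group sizes. Fischer's inequality for $BB^\top$ and the concavity of $\hat\varphi$ give
\[
 (\det B)^2\le d^d\exp\Bigl(\sum_n\hat\varphi(k_n)\Bigr)\le d^de^{N\hat\varphi(d/N)}=\bigl(c(N/d)\sqrt d\bigr)^{2d}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:cramer}
Let $G$ be an integer matrix with $d$ columns and at least one row, and suppose $G\theta^*>0$ for some $\theta^*\ge0$. Then there are $\theta^\dagger\in\Delta^{d-1}$ and a nonsingular square submatrix $B$ of $G$ such that $G\theta^\dagger\ge\one/\sum_j|\det B^{(j)}|$. Here $B^{(j)}$ is $B$ with column $j$ replaced by $\one$.
\end{lemma}

\begin{proof}
The polyhedron $\{u\ge0\mid Gu\ge\one\}$ is nonempty and pointed, so it has a vertex $u$, and $u\neq0$. On its support, $u$ solves $Bu=\one$ for a nonsingular submatrix $B$. Since $|\det B|\ge1$, Cramer's rule gives $\|u\|_1\le\sum_j|\det B^{(j)}|$. Take $\theta^\dagger=u/\|u\|_1$.
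\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\Theta$ is the ball, reflect coordinates so that $\theta^*\ge0$; the ball contains the simplex. Apply Lemma~\ref{lem:cramer} to the matrix with rows $a^{(n)}-y$, for all $n$ and $y\in F^{(n)}\setminus\{a^{(n)}\}$. Group the rows by $n$. Since $\|\one\|_\pi=1$ and all $m_l\ge1$, Lemma~\ref{lem:det} gives $|\det B^{(j)}|\le(c(N/d)\sqrt d)^d\prod_{l\ne j}m_l$. Summing over $j$ proves the first claim. At $\theta^\dagger$, each sum in \eqref{eq:gamma} has nonnegative terms, and one of them is at least $1/H$.
\end{proof}

\subsection{From matrices to instances}

\begin{definition}
A \emph{certificate} for $(N,m)$ consists of a nonsingular $B\in\Z^{d\times d}$, a partition $\pi$ of its rows into at most $N$ groups, and a vector $\lambda\ge0$. We require that $\|B_j\|_\pi\le m_j$ for all $j$ and that $B^\top\lambda$ is a standard basis vector up to sign.
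\end{definition}

\begin{lemma}\label{lem:cert}
A certificate for $(N,m)$ yields an instance with $\gs\le1/(N\|\lambda\|_1)$.
\end{lemma}

\begin{proof}
Negating columns preserves certificates, so assume $B^{-1}\one\ge0$. Let $\theta^*\in\Delta^{d-1}$ be the normalization of this vector. Write $b_i$ for the rows and $I_1,\dots,I_N$ for the groups, some possibly empty. Put
\begin{equation}\label{eq:instance}
 a^{(n)}=0,\qquad F^{(n)}=\{0\}\cup\{-b_i\mid i\in I_n\}.
\end{equation}
Assumption~\ref{assu} holds. The rows are linearly independent, so $Y^{(n)}=F^{(n)}$. For every $\theta\in\Theta$ we have $\|\lambda\|_1\min_ib_i^\top\theta\le\lambda^\top B\theta\le1$. Now restrict the minimum in \eqref{eq:gamma} to tuples that differ from the observation in one sample.
\end{proof}

The set $F^{(n)}$ in \eqref{eq:instance} comes from an ILP: it is the image of $\{x\in\{0,1\}^{I_n}\mid\sum_ix_i\le1\}$ under a linear feature map. For identity features one can instead take all integer points of $\Conv F^{(n)}$, which does not change $\gs$.

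We build certificates in two stages. First we find matrices that nearly attain Lemma~\ref{lem:det}. Then we convert a large determinant into a large vector $\lambda$.

\subsection{Templates}

A \emph{template} is a nonsingular $W\in\Z^{h\times h}$ with a partition $\pi$ of its rows such that every column $w$ has $\|w\|_\pi\le1$. Put
\[
 \rho(W)=|\pi|/h,\qquad\kappa(W)=|\det W|^{1/h}/\sqrt h .
\]
If $\mathsf H$ is a Hadamard matrix, then $\mathsf H\otimes W$, with $\pi$ repeated in each block row, is a template with the same $\rho$ and $\kappa$. We use two existence theorems. A Hadamard matrix of order $q+1$ exists for every prime $q\equiv3\pmod4$ \citep{paley}. For every integer $q\ge1$, one of order $2^tq$ exists for all large $t$ \citep{seberry}.

\begin{proposition}\label{prop:template}
There is a dense set of $\rho\in(0,1]$ such that, for every $\varepsilon>0$, some template has $\rho(W)=\rho$ and $\kappa(W)\ge e^{-\varepsilon}c(\rho)$.
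\end{proposition}

\begin{proof}
\textbf{Step 1: The ratio $1/k$ for odd $k$.}
Let $Q$ be a large power of two. Let $M_1,\dots,M_Q$ run, as evenly as possible, through all circulant $k\times k$ matrices with entries in $\{0,1\}$ and $(k+1)/2$ ones per column. Each column of a uniformly random such matrix is a uniformly random subset of that size. Hence
\[
 \Sigma:=\frac1Q\sum_{i=1}^QM_iM_i^\top\longrightarrow\frac{k+1}4(I_k+\one\one^\top)\qquad(Q\to\infty).
\]
Define a symmetric matrix $G$ with $k\times k$ blocks indexed by $\mathbb F_2^Q\times\mathbb F_2^Q$. Its only nonzero blocks are
\[
 G_{x,x+e_i}=(-1)^{x_1+\dots+x_{i-1}}\cdot\begin{cases}M_i&\text{if }x_i=0,\\M_i^\top&\text{if }x_i=1.\end{cases}
\]
Circulant matrices commute. For $i\ne i'$, the two paths from $x$ to $x+e_i+e_{i'}$ carry opposite signs and so cancel. Therefore $G^2=Q\,I\otimes\Sigma$.

Enumerate $\mathbb F_2^{\log_2Q}$ as $u_1,\dots,u_Q$, and divide $\mathbb F_2^Q$ into $Q$ classes according to the value of $\sum_ix_iu_i$. Each class has size $2^Q/Q$, a power of two. Every $x$ has exactly one neighbor $x+e_i$ in each class. Let $U$ be the matrix that is a Hadamard matrix on each class and zero between classes, and put $W=G(U\otimes I_k)$.

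Every block of $W$ equals some $\pm M_i$ or $\pm M_i^\top$. With the block rows as groups, every column therefore has norm at most one, and $\rho(W)=1/k$. Finally $WW^\top=2^QI\otimes\Sigma$ and $h=2^Qk$, so
\[
 \kappa(W)^{2k}=\frac{\det\Sigma}{k^k}\longrightarrow\frac{(k+1)^{k+1}}{(4k)^k}=c(1/k)^{2k}.
\]

\textbf{Step 2: Intermediate ratios.}
Take the templates for $k$ and $k+2$ with the same $Q$. Tensor them with Hadamard matrices of orders $2^t(k+2)$ and $2^tk$ respectively, so that their orders agree. Let $r$ be a power of two, let $\mathsf H$ be a Hadamard matrix of order $r$, and let each of $W^{1},\dots,W^{r}$ be one of the two templates. Then $\mathrm{diag}(W^{1},\dots,W^{r})(\mathsf H\otimes I)$ is a template. Its values of $\rho$ and $\log\kappa$ are the averages of those of the $W^{i}$. Since $\log c$ is affine on $[1/(k+2),1/k]$, the claim holds for all dyadic convex combinations of the two endpoints.
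\end{proof}

\subsection{From a large determinant to a large certificate}

\begin{lemma}\label{lem:flag}
Let $q_1,\dots,q_r\in\R^d$ be linearly independent, and put $V_j=\spn(q_1,\dots,q_j)$ and $V_0=\{0\}$. Let $S_j\subset\delta_jq_j+V_{j-1}$ be finite and nonempty, with $\delta_j\ne0$. For $j\ge2$, suppose that two points of $\Conv S_j$ differ by $2t_jq_{j-1}$, with $t_j>0$. Then there are $B_j\in S_j$, forming a basis of $V_r$, and $\nu\in\R^d$ such that
\[
 \nu^\top B_1=1,\qquad\nu^\top B_j=0\quad(j\ge2),\qquad|\nu^\top q_r|\ge\frac{t_2\cdots t_r}{|\delta_1\cdots\delta_r|}.
\]
\end{lemma}

\begin{proof}
We define a linear functional $\nu$ on $V_1,V_2,\dots$ in turn, starting from $B_1=\delta_1q_1$ and $\nu(q_1)=1/\delta_1$. Suppose $\nu$ is defined on $V_{j-1}$. The affine function $v\mapsto\nu(v-\delta_jq_j)$ takes two values on $\Conv S_j$ that are $2t_j|\nu(q_{j-1})|$ apart. Its absolute value is thus at least $t_j|\nu(q_{j-1})|$ at some $B_j\in S_j$. Set $\nu(q_j)=-\nu(B_j-\delta_jq_j)/\delta_j$. At the end, extend $\nu$ to $\R^d$.
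\end{proof}

\begin{proposition}\label{prop:amplify}
Consider either of the following cases.
\begin{itemize}
\item[(I)] $\kappa=1/2$ and $N\ge2$.
\item[(II)] $\kappa=\kappa(W_0)$ and $N\ge\rho(W_0)d+2$, for a fixed template $W_0$.
\end{itemize}
For all large $d$ and all $m\in\Z^d_{\ge1}$ there is a certificate for $(N,m)$ with
\[
 \|\lambda\|_1\ge e^{-O(d/\log d)}\,(\kappa\sqrt d)^d\,m_2\cdots m_d .
\]
Neither the threshold on $d$ nor the implied constant depends on $N$ or $m$.
\end{proposition}

\begin{proof}
We choose the columns of $B$ by Lemma~\ref{lem:flag}. The numbers $t_j$ will supply the ranges, and the numbers $\delta_j$ will supply $(\kappa\sqrt d)^d$.

\textbf{Step 1: Coordinates and admissible columns.}
Let $K=\lfloor0.9\log_2d\rfloor$. Take a Hadamard matrix $\mathsf H$ with first column $\one$. Put $W=\frac12\mathsf H$ in case (I) and $W=\mathsf H\otimes W_0$ in case (II). We choose $\mathsf H$ so that the order $h$ of $W$ satisfies
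\[
 \frac d{\log^2d}\le R:=d-2^Kh\le\frac{2d}{\log^2d}.
\]
This is possible for large $d$ by Paley's theorem, since the number of primes $q\le x$ with $q\equiv3\pmod 4$ is $\frac12\mathrm{Li}(x)+O(x/\log^4x)$ \citep{davenport}. Then $h=\Theta(d^{0.1})$ and $|\det W|=(\kappa\sqrt h)^h$. Let $w_1,\dots,w_h$ be the columns of $W$.

Define an offset $o\in\R^h$ and a norm $|\cdot|$ on $\R^h$ by
\[
 \text{(I)}\quad o=\tfrac12\one,\quad|v|=2\|v\|_\infty;\qquad\qquad\text{(II)}\quad o=0,\quad|v|=\|v\|_\pi,
\]
where $\pi$ is the partition of $W$. In both cases $\|v\|_\infty\le|v|\le2\|v\|_\infty$. For an integer $t\ge1$ let
\[
 \mathcal A_t=\{y\in\Z^h-to\mid|y|\le t\}.
\]
This set is symmetric, and $w_i\in\mathcal A_1$. In case (I), $to+\mathcal A_t=\{0,\dots,t\}^h$. Moreover,
\begin{equation}\label{eq:idp}
 \text{every $y\in\mathcal A_{kt}$ is a sum of $k$ elements of $\mathcal A_t$.}
\end{equation}
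Indeed, the integer vector $u=y+kto$ equals $\sum_{i=0}^{k-1}\lfloor(u+i\one)/k\rfloor$. Each map $a\mapsto\lfloor(a+i)/k\rfloor$ is monotone, fixes $0$, and sends integers at distance at most $kt$ to integers at distance at most $t$. So each summand lies in $to+\mathcal A_t$.

Divide the $d$ row indices into $2^Kh$ \emph{main} indices and $R$ \emph{relay} indices. We identify a vector supported on the main indices with a function $v\colon\{\pm1\}^K\to\R^h$, and we regard $o$ as a constant function. Call a vector in $\Z^d$ \emph{$t$-admissible} if
\begin{itemize}
\item its relay entries lie in $\{0,\dots,t\}$;
\item its main part takes values in $to+\mathcal A_t$;
\item in case (II), its main entries sum to zero.
\end{itemize}
A $1$-admissible vector is $t$-admissible for every $t\ge1$.

\textbf{Step 2: The vectors $q_j$.}
For $\omega\subseteq\{1,\dots,K\}$ let $\chi_\omega(x)=\prod_{l\in\omega}x_l$. List the functions $\chi_\omega w_1,\dots,\chi_\omega w_h$, taking the sets $\omega$ one after another in order of nondecreasing size. In case (II), replace the $h$ functions with $\omega=\emptyset$ by $h-1$ constant functions $e_u-e_{u'}$. Here $\{u,u'\}$ runs through the edges of a tree on $\{1,\dots,h\}$ in which every edge joins different groups. Such a tree exists because $W$ has at least two groups.

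Call the listed functions \emph{main vectors}. They form a basis of all functions in case (I), and of the functions with total sum zero in case (II). For each main vector $q$ and each integer $t\ge1$, the vectors $t(o\pm q)$ are $t$-admissible.

Call $\chi_\omega w_i$ \emph{direct} if $|\omega|\ge K/4$ and $i\ge2$. By Hoeffding's inequality, at most $e^{-K/8}2^K$ sets have $|\omega|<K/4$. So the number of main vectors that are not direct is at most $e^{-K/8}d+2^K$, which is less than $R$ for large $d$. Immediately before each of them, except the first vector of the list, insert the unit vector of a new relay index. Append the unit vectors of all unused relay indices at the end.

Let $q_1,\dots,q_r$ be the resulting list. Then $r=d$ in case (I), $r=d-1$ in case (II), and $q_r$ is a relay vector. Also $o\in V_1$, since $q_1=o$ in case (I).

\textbf{Step 3: The sets $S_j$ when $q_j$ is not direct.}
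Let $S_1=\{o+q_1\}$, so that $\delta_1\in\{1,2\}$. For $j\ge2$, at least one of $q_{j-1}$ and $q_j$ is a relay vector. We use the following sets.
\begin{center}
\begin{tabular}{llll}
\toprule
$q_{j-1}$&$q_j$&$S_j$&$t_j$\\
\midrule
main&relay&$\{q_j+m_j(o\pm q_{j-1})\}$&$m_j$\\
relay&main&$\{o+q_j,\ o+q_j+m_jq_{j-1}\}$&$m_j/2$\\
relay&relay&$\{q_j,\ q_j+m_jq_{j-1}\}$&$m_j/2$\\
\bottomrule
\end{tabular}
\end{center}
Their elements are $m_j$-admissible, and the hypotheses of Lemma~\ref{lem:flag} hold with $\delta_j=1$.

\textbf{Step 4: The sets $S_j$ when $q_j$ is direct.}
Let $\mathcal L\subset\Z^h$ be the lattice of vectors with even coordinate sum. It has determinant $2$ and contains every $4w_i$. Choose a basis $\zeta_1,\dots,\zeta_h$ such that, for each $i$, the vectors $\zeta_1,\dots,\zeta_i$ generate $\mathcal L\cap\spn(w_1,\dots,w_i)$. Write $\zeta_i=\eta_iw_i+\sum_{l<i}\eta_{il}w_l$.

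Since $4w_i\in\mathcal L$, we have $0<|\eta_i|\le4$. By subtracting integer multiples of the $4w_l$ we arrange $|\eta_{il}|\le2$. Hence $|\zeta_i|\le4h$. Comparing determinants gives $\prod_i|\eta_i|=2/|\det W|$. Also $|\eta_1|\ge1$, because $\zeta_1$ is a nonzero integer vector and $\|w_1\|_\infty\le1$. Thus
\begin{equation}\label{eq:eta}
 \prod_{i=2}^h|\eta_i|\le2\,(\kappa\sqrt h)^{-h}.
\end{equation}

Let $q_j=\chi_\omega w_i$ be direct, so that $q_{j-1}=\chi_\omega w_{i-1}$. Put $P=2^{|\omega|}$. Then $P=\Omega(d^{0.225})$, so $h/P=O(d^{-1/8})$. Let $s$ be the largest multiple of $4$ with $s\le Pm_j-4h-2$; it is positive for large $d$. Each of the two vectors
\[
 z=\zeta_i\pm s\,w_{i-1}
\]
lies in $\mathcal L$ and has $|z|\le Pm_j-2$.

The vector $z$ has an even number of odd coordinates. Round half of the fractional coordinates of $z/2$ up and the others down, obtaining $z'$, and put $z''=z-z'$. Then
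\[
 \one^\top z'=\one^\top z'',\qquad|z'|,|z''|\le|z|/2+1\le Pm_j/2 .
\]
As $4$ divides $P$, the vector $(Pm_j/2)o$ is integral, so $z',z''\in\mathcal A_{Pm_j/2}$. By \eqref{eq:idp}, each is a sum of $P/2$ elements of $\mathcal A_{m_j}$. Hence there is a map $y\colon\{\pm1\}^\omega\to\mathcal A_{m_j}$ whose values sum to $z'$ over $\{\chi_\omega=1\}$ and to $z''$ over $\{\chi_\omega=-1\}$. For $\tau\in\{\pm1\}^\omega$ define
\[
 v_{z,\tau}(x)=m_jo+\chi_\omega(x)\,y(\tau x_\omega),
\]
where $x_\omega$ is the restriction of $x$ to $\omega$ and the product $\tau x_\omega$ is coordinatewise. Let $S_j$ consist of these vectors, for all $\tau$ and both choices of $z$. We check three properties.

First, $v_{z,\tau}$ is $m_j$-admissible. Its values lie in $m_jo+\mathcal A_{m_j}$ by symmetry. In case (II), its entries sum to $\pm2^{K-|\omega|}\one^\top(z'-z'')=0$.

Second, $v_{z,\tau}$ depends only on $x_\omega$, and its Fourier coefficient at $\omega$ is $z/P$. So $v_{z,\tau}-\chi_\omega z/P$ involves only characters of proper subsets of $\omega$, and in case (II) it has total sum zero. It therefore lies in $V_{j-1}$. This gives $S_j\subset\delta_jq_j+V_{j-1}$ with $\delta_j=\eta_i/P$.

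Third, the average of $v_{z,\tau}$ over $\tau$ is exactly $m_jo+\chi_\omega z/P$. The averages for the two choices of $z$ differ by $2t_jq_{j-1}$, where
\[
 t_j=s/P\ge m_j\bigl(1-(4h+6)/P\bigr)=m_j\bigl(1-O(d^{-1/8})\bigr).
\]

\textbf{Step 5: The total gain.}
Apply Lemma~\ref{lem:flag} and put $\xi=\nu^\top q_r$. At most $R$ vectors of the list follow a relay vector, so
\[
 t_2\cdots t_r\ge2^{-R}e^{-O(d^{7/8})}\,m_2\cdots m_r .
\]
By \eqref{eq:eta},
\[
 \frac1{|\delta_1\cdots\delta_r|}\ge\frac12\prod_{|\omega|\ge K/4}\Bigl(\frac12\,2^{|\omega|(h-1)}(\kappa\sqrt h)^h\Bigr).
\]
For every $\omega$, the logarithm of the bracket is $O(h\log d)$ in absolute value. Extending the product to all $\omega$ thus changes its logarithm by $O(e^{-K/8}d\log d)$. Since $\sum_\omega|\omega|=K2^{K-1}$ and $2^Kh=d-R$, the extended product has logarithm
\[
 (d-R)\log\bigl(\kappa\sqrt{d-R}\bigr)-O(K2^K)=d\log(\kappa\sqrt d)-O(d/\log d).
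\]
Consequently
\begin{equation}\label{eq:xi}
 |\xi|\ge e^{-O(d/\log d)}(\kappa\sqrt d)^d\,m_2\cdots m_r .
\end{equation}

\textbf{Step 6: Nonnegative multipliers.}
In case (I), the matrix $B=(B_1,\dots,B_d)$ is nonsingular, its $j$-th column has entries in $\{0,\dots,m_j\}$, and $B^\top\nu=e_1$. Negate the rows with $\nu_i<0$ and make them one group. The other rows form a second group. With $\lambda_i=|\nu_i|$ we obtain a certificate, and $\|\lambda\|_1\ge|\xi|$.

In case (II), negating a single main row could violate the range condition, so we use the zero sums instead. Let $\one_{\rm main}$ be the indicator vector of the main indices, and let $i_0$ be a main index minimizing $\nu_i$. Put
\[
 B_d=m_dq_r-\sgn(\xi)\,e_{i_0},\qquad\nu'=\nu+(m_d|\xi|-\nu_{i_0})\one_{\rm main}.
\]
The columns $B_1,\dots,B_{d-1}$ are orthogonal to $\one_{\rm main}$ and $B_d$ is not. Hence $B$ is nonsingular, and $\nu'^\top B_j=\nu^\top B_j$ for $j<d$. Also $\nu'^\top B_d=m_d\xi-\sgn(\xi)m_d|\xi|=0$. So $B^\top\nu'=e_1$, and every main entry of $\nu'$ is at least $m_d|\xi|$.

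Group the main rows by one copy of $\pi$ for each $x\in\{\pm1\}^K$. This uses $\rho(W_0)2^Kh\le\rho(W_0)d$ groups. Treat the relay rows as in case (I), according to the signs of $\nu'$, which uses two more groups. With $\lambda_i=|\nu'_i|$ we obtain a certificate, and $\|\lambda\|_1\ge m_d|\xi|$.

In both cases \eqref{eq:xi} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}
By Lemma~\ref{lem:cert}, it suffices to find, for all $d\ge d_0(\varepsilon)$, $N\ge2$ and $m$, a certificate for $(N,m)$ with
\begin{equation}\label{eq:cert}
 \|\lambda\|_1\ge e^{-\varepsilon d}H(N,m).
\end{equation}
Order the features so that $m_1$ is the smallest range. Then $m_2\cdots m_d\ge E(m)/d$.

Choose $\eta\in(0,1/3)$ so that $\log c$ varies by at most $\varepsilon/3$ on subintervals of $[0,1]$ of length $3\eta$. By Proposition~\ref{prop:template}, there is a finite family of templates with $\kappa(W_0)\ge e^{-\varepsilon/3}c(\rho(W_0))$ whose ratios meet every subinterval of $[0,1]$ of length $\eta$.

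Let $\rho=\min(1,N/d)$. If $\rho\le3\eta$, use case (I) of Proposition~\ref{prop:amplify}. Otherwise take a template of the family with ratio in $[\rho-2\eta,\rho-\eta]$. For $d\ge2/\eta$ it satisfies $\rho(W_0)d+2\le N$, so case (II) applies. Either way $\kappa\ge e^{-2\varepsilon/3}c(N/d)$, and therefore
\[
 \|\lambda\|_1\ge d^{-1}e^{-2\varepsilon d/3-O(d/\log d)}H(N,m).
\]
The family is finite and depends only on $\varepsilon$. So \eqref{eq:cert} holds once $d$ is large in terms of $\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:tu}}

\textbf{Step 1: The lower bound on $\gs$.}
Reflecting coordinates preserves total unimodularity, so after reflecting and rescaling we may assume $\theta^*\in\Delta^{d-1}$. Perturb $\theta^*$ within the simplex so that the unique maximizers are unchanged and $\theta^*$ lies in no proper subspace spanned by rows of $A$.

The polyhedron $\{x\mid Ax\le b^{(n)}\}$ is integral \citep{schrijver}, so it equals $\Conv F^{(n)}$. By linear programming duality, Carath\'eodory's theorem and the perturbation, $\theta^*$ is a strictly positive combination of $d$ linearly independent rows of $A$ that are tight at $a^{(n)}$. Let $A_n$ be the matrix of these rows, and put $G_n=(A_n^{-1})^\top$. Then $G_n\theta^*>0$. By Jacobi's identity for complementary minors, $G_n$ is totally unimodular.

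For $y\in F^{(n)}\setminus\{a^{(n)}\}$, the vector $u=A_n(a^{(n)}-y)$ is nonnegative, integral and nonzero, and $\theta^\top(a^{(n)}-y)=u^\top G_n\theta$. So if $G_n\theta^\dagger\ge\mu\one$ for all $n$, with $\mu>0$, then $\gs\ge\mu/N$. Apply Lemma~\ref{lem:cramer} to the matrix $G$ obtained by stacking the $G_n$, and expand each $\det B^{(j)}$ along its column of ones. This gives $1/\mu\le d^2D$, where $D\ge1$ bounds the absolute values of the minors of $G$ of order $r\le d-1$.

If $N=1$, we can take $D=1$. In general, consider a minor with $k_n$ rows from $G_n$. By Fischer's inequality and the Cauchy--Binet formula, its square is at most
\[
 \prod_n\binom r{k_n}\le\binom{Nr}r\le(eN)^r .
\]
By Hadamard's inequality its square is also at most $r^r$. This proves the lower bounds.

\textbf{Step 2: The construction.}
\citet{alonvu} proved that for every $k$ there is a nonsingular $0/1$ matrix of order $k$ whose inverse has an entry of absolute value at least $k^{k/2}2^{-(2+o(1))k}$. Thus such an entry can be made at least $(c_1k)^{k/2}$ for all $k\ge1$, with $c_1>0$ absolute. We chain such matrices, as they do to pass between orders.

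Let $k_0=\lfloor\min(N,d)/2\rfloor$. Write $d$ as a sum of $\lceil d/k_0\rceil$ nearly equal positive integers; these lie in $[k_0/3,k_0]$. Take matrices $C_1,C_2,\dots$ of these orders, with large entries $(C_t^{-1})_{i_tj_t}$. Let $B$ have diagonal blocks $C_t$, subdiagonal blocks $e_{j_{t+1}}e_{i_t}^\top$, and zeros elsewhere. The corner block of $B^{-1}$ contains the entry $\pm\prod_t(C_t^{-1})_{i_tj_t}$. So some row $\nu^\top$ of $B^{-1}$ has $\|\nu\|_1\ge(c_1\min(N,d)/9)^{d/2}$.

Group the rows of $B$ by their position within a block and by the parity of the block. There are at most $2k_0\le N$ groups $I_n$, and the rows in one group have disjoint supports. Negate the rows with $\nu_i<0$, call the resulting rows $b_i$, and put
\[
 a^{(n)}=0,\qquad F^{(n)}=\Bigl\{-\sum_{i\in I_n}x_ib_i\Bigm|x\in\{0,1\}^{I_n}\Bigr\}.
\]
Each $F^{(n)}$ is cut out of $\Z^d$ by bounds on coordinates and equalities between coordinates. So it has the required form for the totally unimodular matrix $A$ whose rows are all $\pm e_j$ and all $e_j-e_l$. Each $-b_i$ with $i\in I_n$ is a vertex of $\Conv F^{(n)}$. The column negations in the proof of Lemma~\ref{lem:cert} preserve total unimodularity, and the same proof gives $\gs\le1/(N\|\nu\|_1)$. \qed

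\section{Iteration bounds for integer linear programs}\label{sec:iter}

Let $k_t$ be the number of samples with $y^{t,n}\ne a^{(n)}$.

\begin{proof}[Proof of Theorem~\ref{thm:psgd}]
Suppose $k_t\ge1$ for all $t\le T$, and take $\theta^\dagger$ from Theorem~\ref{thm:lower}. Since $\theta^{t\top}g_t=\lsub(\theta^t)\ge0$, we have
\[
 (\theta^t-\theta^\dagger)^\top g_t\ge\frac{k_t}{NH},\qquad0<\|g_t\|_2\le\frac{k_t\|m\|_2}N .
\]
Projection is nonexpansive, so
\[
 \|\theta^{t+1}-\theta^\dagger\|_2^2\le\|\theta^t-\theta^\dagger\|_2^2-2\beta\mu\,t^{-1/2}+\beta^2L^2t^{-1}.
\]
Here $(\mu,L)=(1/(\|m\|_2H),\,1)$ for SRSL and $(\mu,L)=(1/(NH),\,\|m\|_2)$ for SRSS. Sum over $T/2<t\le T$. On this range $2\sum t^{-1/2}\ge\sqrt T$ and $\sum t^{-1}\le1$. We get $\beta\mu\sqrt T\le\diam(\Theta)^2+\beta^2L^2$, which contradicts the hypothesis on $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
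\textbf{Step 1: The instance.}
Put $\Lambda=e^{-\varepsilon d}H$, which is at least $1$ for large $d$, and put $M=\lceil\beta p\rceil$. Take a certificate satisfying \eqref{eq:cert}. Let $z$ be the point of least norm in the convex hull of the rows of $B$. Then $0<\|z\|_2\le1/\|\lambda\|_1\le1/\Lambda$. Put $u=z/\|z\|_2$. Every row $b$ satisfies $b^\top u\ge\|z\|_2$, and $z$ is a convex combination of the rows that attain equality. Keep only these rows, and extend each to
\[
 \tilde b=(b,-\one^\top b)\in\Z^{d+1},\qquad\hat b=(\tilde b,-M)\in\Z^{d+2}.
\]
Define the instance by \eqref{eq:instance}, using the rows $\hat b$. Its ranges are at most $m^+$, and $\|\tilde b\|_2\le2\|m\|_1$.

Identify the face $\{\theta_{d+2}=0\}$ of $\Delta^{d+1}$ with $\Delta^d$. Let $\tilde u$ be the orthogonal projection of $(u,0)$ onto $\one^\perp\subset\R^{d+1}$, and put $\theta^\pm=(\one\pm\tilde u)/(d+1)\in\Delta^d$. Every kept row satisfies
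\[
 \tilde b^\top\theta^\pm=\pm\|z\|_2/(d+1).
\]
So Assumption~\ref{assu} holds with $\theta^*=\theta^+$. We start PSGD at $\theta^1=\theta^-$.

\textbf{Step 2: Consistent weights on the face are far from the start.}
Let $w=(u,-\one^\top u)$. The vector $\|z\|_2w$ is a convex combination of the rows $\tilde b$. Hence $w^\top\theta^-=-1/(d+1)$, while $w^\top\theta\ge0$ for every $\theta\in\Delta^d$ with $\lsub(\theta)=0$. Since $\|w\|_2^2\le d+1$, every such $\theta$ satisfies
\begin{equation}\label{eq:far}
 \|\theta-\theta^-\|_2^2\ge(d+1)^{-3}.
\end{equation}

\textbf{Step 3: The iterates stay on the face and near the start.}
Suppose $\theta^t\in\Delta^d$. If $k_t=0$, the iterate does not move. Otherwise
\[
 -\alpha_tg_t=s_t(\tilde b_t,-M),\qquad s_t=\alpha_tk_t/N,
\]
where $\tilde b_t$ is the average of the $k_t\le d$ rows selected by the forward problems. Their optimality gives $\tilde b_t^\top\theta^t\le0$.

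Projection onto a simplex subtracts a common number $\tau$ from all coordinates and then takes positive parts. The first $d+1$ coordinates of $\theta^t-\alpha_tg_t$ sum to one, so $\tau\ge0$. The last coordinate is negative, so it becomes zero. Thus $\theta^{t+1}=\Proj_{\Delta^d}(\theta^t+s_t\tilde b_t)$, and
\[
 \|\theta^{t+1}-\theta^-\|_2^2\le\|\theta^t-\theta^-\|_2^2+2s_t/\Lambda+4\|m\|_1^2s_t^2 .
\]

For both rules we have $s_t\le\sigma t^{-1/2}/p$ with some $\sigma\in(0,1]$. For SRSL this holds with $\sigma=1$, because $\|g_t\|_2\ge k_tM/N$. For SRSS it holds with $\sigma=\beta dp/N$. Let $1\le T\le(\Lambda/\sigma)^2$. Summing over $t<T$ and using $2\sigma^2\log(1/\sigma)\le1$, we obtain
\begin{align*}
 \|\theta^T-\theta^-\|_2^2&\le\frac{4\sigma\sqrt T}{p\Lambda}+\frac{4\|m\|_1^2\sigma^2(1+\log T)}{p^2}\\
 &\le\frac4p+\frac{8\|m\|_1^2(1+\log H)}{p^2}<(d+1)^{-3}.
\end{align*}
By \eqref{eq:far}, $\lsub(\theta^T)>0$.
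\end{proof}

\section{Conclusion}

For ILPs with at least two samples, the smallest possible value of $\gs$ is $e^{o(d)}/(NH(N,m))$. This answers the question of \citet{kit26a} up to a subexponential factor that is independent of the sample size and the ranges. The same quantity $H$ governs the number of iterations of PSGD on the instances of Theorem~\ref{thm:slow}. For totally unimodular constraints, the corresponding scale is $\min(N,d)^{d/2}$.

Several questions remain. We have not determined the subexponential factor, the single-sample case for general ranges, or the best constant $c_0$ in Theorem~\ref{thm:tu}. The lower bounds for PSGD use two extra features and a chosen initial point, and we do not know whether they also hold when the method starts from the uniform weight.

\end{document}
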